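\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremInf}[theorem]{Theorem (informal version)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{Exact superposition of linear projections on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network of Shaham, Cloninger and Coifman represents a function on a $d$-dimensional manifold $\Gamma\subset\R^m$ by functions on finitely many $d$-planes, each switched off away from its own chart by a gate. We ask whether the gates can be removed. We prove that every continuous function on a closed connected smooth $\Gamma$ is a sum of continuous functions of finitely many fixed linear projections to $\R^d$, unless $\Gamma$ is an ellipse. The same holds, with no loss of smoothness, in H\"older spaces of non-integer order and in Sobolev spaces of order different from $d$. Uniform approximation rates for these spaces therefore pass from $\R^d$ to $\Gamma$ for any activation function, at the same depth.
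\end{abstract}

\section{Introduction}
Shaham, Cloninger and Coifman \cite{SCC} reduce approximation on a manifold $\Gamma\subset\R^m$ to approximation on $\R^d$. They cover $\Gamma$ by charts $U_i$, on which a linear projection $P_i$ is a coordinate map, and use a partition of unity to write
\begin{equation}\label{eq:gated}
f(x)=\sum_i \mathbf 1_{U_i}(x)\,\hat f_i(P_ix).
\end{equation}
The indicator cannot simply be dropped, because a fiber of $P_i$ through $U_i$ meets $\Gamma$ again elsewhere. In their network it is implemented by trapezoids in the normal directions, which the next layer combines with the wavelet terms. We call this device a gate.

Could the unwanted copies of $\hat f_i$ be cancelled by other terms instead? This asks for an identity
\begin{equation}\label{eq:rep}
f(x)=\sum_{i=1}^M g_i(P_ix),\qquad x\in\Gamma,
\end{equation}
with projections independent of $f$, and with $g_i$ as smooth as $f$. Each correction creates new unwanted copies, so the problem is a global one.

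\subsection{The contribution of this work}
\begin{theoremInf}
Let $\Gamma\subset\R^m$ be a closed connected smooth $d$-dimensional manifold, and let $s$ be zero or a positive non-integer. The following are equivalent.
\begin{enumerate}
\item There are linear maps $P_1,\dots,P_M:\R^m\to\R^d$ such that every $f\in C^s(\Gamma)$ has the form \eqref{eq:rep} with $g_i\in C^s(\R^d)$.
\item $\Gamma$ is not an ellipse.
\end{enumerate}
\end{theoremInf}
The same equivalence holds in $W^{s,p}$ for $1<p<\infty$ and $0\le s\ne d$, and in particular in $L^2$. No convexity, analyticity or genericity is assumed, and the codimension is arbitrary. Three different mechanisms are involved.
\begin{itemize}
\item If $\Gamma$ is not an ellipsoid, an obstruction to \eqref{eq:rep} would produce a volume element preserved by the maps that exchange the ends of parallel chords. We show that this is impossible.
\item On an ellipsoid of dimension $d\ge2$ such a volume element exists, and \eqref{eq:rep} follows instead from the spectral gap for rotations.
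\item On an ellipse the rotations commute, and \eqref{eq:rep} fails because of small divisors.
\end{itemize}
The proof is by contradiction and gives no bound on $M$.

\subsection{The structure of this paper}
Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} collects the facts we use. Section \ref{sec:main} analyzes the possible obstructions. The formal theorem and its consequences are in Section \ref{sec:theorem}, and Section \ref{sec:concl} lists what remains open. Three proofs are deferred to the appendices.

\subsection{Notation}
$\Gamma$ is a compact connected $C^\infty$ submanifold of $\R^m$ without boundary, of dimension $1\le d<m$, and $T_x$ is its tangent space at $x$. An \emph{ellipsoid} is an injective affine image of $S^d$; for $d=1$ it is an \emph{ellipse}. A \emph{projection} is a linear surjection $P:\R^m\to\R^d$. Its \emph{fibers} are the planes $P^{-1}(z)$, and $\Reg P\subset\R^d$ is the set of regular values of $P|_\Gamma$.

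We fix $s\ge0$ and $1<p\le\infty$, and let $1/p+1/q=1$. The space $X$ is the Sobolev--Slobodeckij space $W^{s,p}$ if $p<\infty$, and $C^s$ if $p=\infty$. Standard properties of these spaces \cite{Triebel} are used freely.

\section{Related work}\label{sec:related}
After \cite{SCC}, approximation rates governed by the intrinsic dimension were proved for many deep architectures, for example in \cite{Chen,SH,NI}. Nagler and Langer \cite{NL} recently obtained optimal rates for ReLU networks of flexible width and depth on sets of low Minkowski dimension. These works build a new network for the low-dimensional setting, and use part of it to locate the input. The identity \eqref{eq:rep} involves no activation function or architecture, and no error term.

Exact representations go back to Kolmogorov \cite{Kol}, whose inner functions are nonlinear and nonsmooth. Sternfeld \cite{St} studied such representations through the dual inequality for measures, and we start from the same duality. For linear inner maps see \cite{Pinkus,Ismailov}. We know of no earlier result giving \eqref{eq:rep} on general closed manifolds, even for continuous functions.

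The closest results concern the dual uniqueness problem. Jaming and Kellay \cite{JK} used the dynamics of parallel chords, an idea already present in John \cite{John}, to show that two projections determine absolutely continuous measures on certain plane curves. Gr\"ochenig and Jaming \cite{GJ} showed that two generic hyperplane projections determine every measure on a quadric. On an ellipsoid, their theorem says that the sums \eqref{eq:rep} are dense in $C^0$. Density is weaker than representation: it holds on the ellipse, where representation fails.

Several ideas in our proof come from elsewhere. Turning a failed estimate into an invariant defect measure is standard in control theory; see \cite{Gerard} for such measures. Rosenblatt \cite{Ros} relates invariant functionals to almost invariant sets in a similar way. DeWitt and Dolgopyat \cite{DD} derive high-frequency estimates for random diffeomorphisms from the action of their derivatives. Identity \eqref{eq:joach} below is a form of the Joachimsthal identity, which Arnold and Tabachnikov \cite{AT} showed to characterize conics and ellipsoids. We prove the version we need, for two separate patches in any codimension.

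\section{Preliminaries}\label{sec:prelim}
\subsection{Projections}
By Sard's theorem $\Reg P$ has full measure. Since $\Gamma$ is compact, the condition $z\in\Reg P$ is open in $(P,z)$, and $P|_\Gamma$ is a finite (possibly empty) covering over each component of $\Reg P$. Hence $g\mapsto(\chi g)\circ P$ is bounded from $X(\R^d)$ to $X(\Gamma)$ for each $\chi\in C_c^\infty(\Reg P)$.

\begin{definition}
$\Gamma$ has the \textbf{superposition property} in $X$ if there are projections $P_1,\dots,P_M$, compact sets $K_i\subset\Reg P_i$ and a constant $C$ such that every $f\in X(\Gamma)$ has the form \eqref{eq:rep} with
\[
\supp g_i\subset K_i,\qquad \sum_i\|g_i\|_{X(\R^d)}\le C\|f\|_{X(\Gamma)}.
\]
\end{definition}

\begin{lemma}\label{lem:generic}
For each $x\in\Gamma$, almost every $P$ satisfies $Px\in\Reg P$.
\end{lemma}
\begin{proof}
Almost every $P$ is invertible on $T_x$. On $\Gamma\setminus\{x\}$, apply parametric transversality to the submersion $(P,y)\mapsto P(y-x)$.
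\end{proof}

\subsection{Convex quadrics}
A \emph{convex quadric} $Q$ is an ellipsoid, an elliptic paraboloid or one sheet of a two-sheeted hyperboloid in an affine $(d+1)$-plane $A$. Two convex quadrics that share an open piece coincide. By the classification of real quadrics, a connected hypersurface of $A$ with definite second fundamental form lies in a convex quadric as soon as a nonzero polynomial of degree at most two vanishes on it.

For distinct $x,y\in Q$, the line $xy$ meets $Q$ only at $x$ and $y$, and does so transversally. Homogenize the equation of $Q$ to a quadratic form on $\R^{d+2}$. The vector $x-y$ is non-isotropic, and reflection in it induces an affine involution $R_{xy}$ of $A$. This involution preserves $Q$, exchanges $x$ and $y$, and moves every point parallel to $x-y$. We recall the classical theorem of three reflections.

\begin{lemma}\label{lem:three}
If $x,y,z,w\in Q$ lie in a $2$-plane and $x\ne y\ne z\ne w\ne x$, then $R_{zw}R_{yz}R_{xy}=R_{xw}$.
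\end{lemma}
\begin{proof}
In the Clifford algebra, a product of three non-isotropic vectors of a two-dimensional space is a non-isotropic vector of that space. So the left side is a reflection. It takes $x$ to $w$, so its direction is $x-w$.
\end{proof}

\subsection{Spectral gap on spheres}
\begin{theorem}[Margulis and Sullivan for $d\ge4$, Drinfeld for $d=2,3$; see \cite{Lub}]\label{thm:gap}
For $d\ge2$ there are $\gamma_1,\dots,\gamma_r\in SO(d+1)$ and $C$ such that every $u\in L^2(S^d)$ of mean zero satisfies $\|u\|_2\le C\sum_i\|u\circ\gamma_i-u\|_2$.
\end{theorem}

\section{Ruling out obstructions to a superposition}\label{sec:main}
Throughout this section we assume that the superposition property \emph{fails} in $X$. We show that $\Gamma$ must then be an ellipsoid, provided $s\ne d$. There are four steps.
\begin{enumerate}
\item We encode the failure in a nonzero functional $\Lambda$ (Section \ref{sec:functional}).
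\item We attach measures to $\Lambda$, and show that they have continuous densities wherever two sheets of $\Gamma$ cancel each other (Section \ref{sec:measure}).
\item We show that this cancellation forces a curved sheet to lie on a quadric (Section \ref{sec:quadric}).
\item We sweep $\Gamma$ by a hyperplane to reduce fibers with many points to fibers with one or two (Section \ref{sec:sweep}).
\end{enumerate}

\subsection{Constructing an obstruction}\label{sec:functional}
Consider indices $\iota=(F,n)$, where $n\ge1$ is an integer and $F$ is a finite set of pairs $(P,\chi)$ with $\chi\in C_c^\infty(\Reg P)$. The operator
\[
X(\R^d)^F\to X(\Gamma),\qquad (g_{P,\chi})\mapsto\sum_{(P,\chi)\in F}(\chi g_{P,\chi})\circ P
\]
is not onto, since otherwise the open mapping theorem would give the superposition property. Its adjoint is therefore not bounded below. So there is $\mu_\iota\in X(\Gamma)^*$ of norm one with
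\begin{equation}\label{eq:small}
|\mu_\iota((\chi g)\circ P)|\le \|g\|_X/n\qquad\text{for all }(P,\chi)\in F,\ g\in X(\R^d).
\end{equation}
Order the indices by inclusion of $F$ and size of $n$, and fix an ultrafilter containing every set $\{\iota\ge\iota_0\}$. All limits in $\iota$ are taken along it.

\begin{definition}
A \textbf{test family} is a family $f=(f_\iota)$ that is bounded in $X$ and, if $s>0$, satisfies $\lim\|f_\iota\|_{L^p}=0$. For $U$ open in $\Gamma$ or in $\R^d$, $\T(U)$ is the space of test families whose members are supported in a common compact subset of $U$. For $f\in\T(\Gamma)$ we set $\Lambda(f)=\lim\mu_\iota(f_\iota)$.
\end{definition}

\begin{lemma}\label{lem:nonzero}
$\Lambda\neq0$.
\end{lemma}
This is proved in Appendix \ref{app:nonzero}. Let $Z$ be the set of points having no neighborhood $U$ with $\Lambda|_{\T(U)}=0$. It is compact, and it is nonempty by a partition of unity.

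Let $z\in\Reg P$ and $P^{-1}(z)\cap\Gamma=\{x_1,\dots,x_k\}$. Let $U_j\ni x_j$ be the sheets of $\Gamma$ over a small ball $V\ni z$. By \eqref{eq:small},
\begin{equation}\label{eq:fiber}
\sum_{j=1}^k\Lambda(\mathbf 1_{U_j}\,g\circ P)=0,\qquad g\in\T(V).
\end{equation}
For small $V$, the terms with $x_j\notin Z$ vanish.

\subsection{Measuring the obstruction}\label{sec:measure}
Let $G$ be a smooth Riemannian metric on a coordinate patch of $\Gamma$. In Appendix \ref{app:measure} we define, for test families in the patch, a seminorm $[f]_G$. It is the limit of the top-order part of $\|f_\iota\|_X$, computed with $G$. For open $U$ in the patch put
\[
\nu_G(U)=\sup\{|\Lambda(f)|^q:\ f\in\T(U),\ [f]_G\le1\}.
\]
The same appendix proves the following.

\begin{lemma}\label{lem:measure}
\begin{enumerate}
\item[(i)] $[f\circ\tau]_{\tau^*G}=[f]_G$ for diffeomorphisms $\tau$, and $[\varphi f]_G\le[f]_G$ for smooth $0\le\varphi\le1$.
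\item[(ii)] $\nu_G$ extends to a Radon measure on the patch, whose support is the part of $Z$ in the patch. For $f\in\T(U)$ and $\nu_G(U)<\infty$ we have $|\Lambda(f)|\le\nu_G(U)^{1/q}[f]_G$.
\item[(iii)] $\nu_{\lambda^2G}=\lambda^{q(s-d/p)}\nu_G$ for constants $\lambda>0$.
\item[(iv)] Let $\nu_0$ be the measure of the coordinate metric. There is a positive function $\Phi$ with $d\nu_G=\Phi(x,G_x)\,d\nu_0$ for every $G$. It is measurable in $x$ and continuous in the inner product. On compact sets of inner products it is bounded uniformly in $x$.
\end{enumerate}
\end{lemma}

Call a point \emph{full} if near it $\nu_G=D(x,G_x)\vol_G$ for every $G$, where $D$ is a positive continuous function of the point $x$ and of an inner product on $T_x$. Full points form an open subset of $\Gamma$ contained in $Z$. By (iii),
\begin{equation}\label{eq:homog}
D(x,\lambda^2G)=\lambda^{q(s-d)}D(x,G).
\end{equation}

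\begin{definition}
A \textbf{crossing} is a triple $(P,x,y)$ with $x\ne y$ in $\Gamma$, $Px=Py$, and $P$ invertible on $T_x$ and $T_y$. It determines a unique germ of a diffeomorphism $\tau:(\Gamma,x)\to(\Gamma,y)$ with $P\circ\tau=P$. The crossing is
\begin{itemize}
\item \textbf{regular} if $Px\in\Reg P$;
\item \textbf{balanced} if $\Lambda(f\circ\tau)=-\Lambda(f)$ for all $f\in\T(V)$, for some neighborhood $V$ of $y$;
\item \textbf{stable} if all regular crossings in some neighborhood of it are balanced.
\end{itemize}
\end{definition}
Crossings are locally parametrized by $(P,x)$. Regularity and stability are open conditions. For a balanced crossing, Lemma \ref{lem:measure}(i) gives $\nu_G=\tau_*\nu_{\tau^*G}$ near $y$. If both ends are full, it follows that
\begin{equation}\label{eq:equiv}
D(y,G)=D(x,(d\tau_x)^*G)\quad\text{for all inner products $G$ on }T_y.
\end{equation}

\begin{lemma}\label{lem:full}
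Let $(P,x_0,y_0)$ be a stable crossing.
\begin{enumerate}
\item[(i)] If it is regular and $x_0\in Z$, then $x_0$ and $y_0$ are full.
\item[(ii)] If $x_0$ and $y_0$ are full, then it is balanced.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose a linear function $\ell$ with $\ell(x_0-y_0)=1$, and put $P_t=P+t\ell$ for small $t\in\R^d$. The corresponding maps $\tau_t$ are defined on a fixed neighborhood $U$ of $x_0$. All crossings near $(P,x_0,y_0)$ are regular, hence balanced. So $\nu_G=(\tau_t)_*\nu_{\tau_t^*G}$ on $\tau_tU$.

Differentiating $P_t\tau_t(x_0)=P_tx_0$ at $t=0$ gives $P\,\partial_t\tau_t(x_0)=I$. Thus $y=\tau_t(x)$ can be solved smoothly for $t=t(x,y)$ near $(x_0,y_0)$. Let $\rho$ be a smooth probability density on $\R^d$ with small support and $\rho(0)>0$. For continuous $\varphi$ supported near $y_0$,
\begin{align*}
\int\varphi\,d\nu_G&=\iint\rho(t)\,\varphi(\tau_tx)\,\Phi(x,(\tau_t^*G)_x)\,d\nu_0(x)\,dt\\
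&=\int\varphi(y)\left(\int\rho(t)\,\Big|\!\det\frac{\partial t}{\partial y}\Big|\;\Phi\big(x,d\tau_t(x)^*G_y\big)\,d\nu_0(x)\right)dy,
\end{align*}
where $t=t(x,y)$ in the second line. The inner integral is a continuous function of $(y,G_y)$. It is positive for $y$ near $y_0$, because $x_0\in\supp\nu_0$. So $y_0$ is full. In particular $y_0\in Z$, and by symmetry $x_0$ is full.

(ii) Let $V$ be a small neighborhood of $y_0$. The set $E=V\setminus P^{-1}(\Reg P)$ is relatively closed and has volume zero. By stability and a partition of unity, $\Lambda(f\circ\tau+f)=0$ for $f\in\T(V\setminus E)$.

Now let $f\in\T(V)$ be supported in the compact set $K$. Let $W$ be a neighborhood of $E\cap K$, and take $\varphi\in C_c^\infty(W)$ with $0\le\varphi\le1$ and $\varphi=1$ near $E\cap K$. Then $(1-\varphi)f\in\T(V\setminus E)$, so Lemma \ref{lem:measure} applied to $\varphi f$ gives
\[
|\Lambda(f\circ\tau+f)|\le\big(\nu_{\tau^*G}(\tau^{-1}W)^{1/q}+\nu_G(W)^{1/q}\big)[f]_G.
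\]
Both measures are absolutely continuous, so the right side can be made arbitrarily small.
\end{proof}

\subsection{Finding a quadric}\label{sec:quadric}
For the rest of Section \ref{sec:main} assume $s\ne d$. At a full point $x$ let
\[
S_x=\{\Psi\in GL(T_x):\ D(x,\Psi^*G)=D(x,G)\text{ for all }G\},
\]
a closed subgroup. Call an inner product $G$ on $T_x$ \emph{normal} if $O(G)\subset S_x$ and $D(x,G)=1$. By \eqref{eq:equiv}, a balanced crossing with full ends carries normal inner products to normal inner products.

\begin{lemma}\label{lem:volume}
All normal inner products on $T_x$ have the same volume element.
\end{lemma}
\begin{proof}
Let $G,G'$ be normal. If they are proportional, they are equal by \eqref{eq:homog}. Otherwise $d\ge2$ and $\mathfrak{so}(G)\ne\mathfrak{so}(G')$. The Lie algebra of $S_x$ contains both. Since $SO(d)$ acts irreducibly on traceless symmetric matrices, it contains $\mathfrak{sl}(T_x)$, and so $S_x\supset SL(T_x)$. Write $G'=\lambda^2\Psi^*G$ with $\det\Psi=1$. Then \eqref{eq:homog} gives $\lambda=1$.
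\end{proof}

Suppose that a linear map $\pi:\R^m\to\R^{d+1}$ embeds a patch of $\Gamma$ as a hypersurface with definite second fundamental form. For nearby $x\ne y$ in the patch, the \emph{$\pi$-crossing} is $(r\circ\pi,x,y)$, where $r:\R^{d+1}\to\R^d$ has kernel $\R\,\pi(x-y)$.

\begin{lemma}\label{lem:short}
If $x$ is full and the $\pi$-crossings from $x$ to all nearby points are balanced, then $T_x$ has a normal inner product.
\end{lemma}
\begin{proof}
Write the hypersurface as the graph of a function $F$, with $x=0$, $F(0)=0$, $dF(0)=0$, and positive definite Hessian $H$ at $0$. The derivative of the crossing from $0$ to $y$ is the projection along the chord:
\[
w\longmapsto w-\frac{dF(y)w}{dF(y)y-F(y)}\,y.
\]
For $y=te$ and $t\to0$, this tends to the reflection $w\mapsto w-2H(e,w)e/H(e,e)$. By \eqref{eq:equiv} and the continuity of $D$, that reflection lies in $S_x$. Reflections generate $O(H)$, and by \eqref{eq:homog} a multiple of $H$ is normal.
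\end{proof}

\begin{lemma}\label{lem:quadric}
Let $(P_0,x_0,y_0)$ be a stable crossing with full ends, one of which has a normal inner product. Then neighborhoods of $x_0$ and $y_0$ in $\Gamma$ lie in a common affine $(d+1)$-plane $A$. If their second fundamental forms in $A$ are definite at $x_0$ and $y_0$, then a neighborhood of $x_0$ lies in a convex quadric.
\end{lemma}
\begin{proof}
Choose small connected neighborhoods $U\ni x_0$ and $V\ni y_0$. Every pair $(x,y)\in U\times V$ belongs to a crossing close to the given one, and all such crossings are balanced by Lemma \ref{lem:full}(ii). Hence every point of $U\cup V$ has a normal inner product.

Let $\omega_x\in\bigwedge^dT_x$ have unit volume for the volume element of Lemma \ref{lem:volume}, with the sign chosen so that $P_0\omega_x>0$ in $\bigwedge^d\R^d=\R$. Balanced crossings preserve this volume element. Therefore $P\omega_x=P\omega_y$ for all $P$ in a nonempty open subset of the linear space $\{P:P(x-y)=0\}$. This identity is polynomial in $P$, so it holds on the whole space. Equivalently,
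\begin{equation}\label{eq:joach}
\omega_x\wedge(y-x)=\omega_y\wedge(y-x)\ne0,\qquad x\in U,\ y\in V.
\end{equation}

In particular $T_x+\R(y-x)=T_y+\R(y-x)$. So the nonvanishing map $y\mapsto y-x_0$ from $V$ to $\R^m/T_{x_0}$ has its derivative parallel to its value, and its direction is constant. Thus $V\subset A:=x_0+T_{x_0}+\R(y_0-x_0)$. Symmetrically, $U\subset y_0+T_{y_0}+\R(y_0-x_0)=A$.

Identify the $(d+1)$-vectors of $A$ with real numbers, and define affine functions on $A$ by
\[
\ell_x(z)=\omega_x\wedge(z-x)\quad(x\in U),\qquad \ell_y(z)=\omega_y\wedge(y-z)\quad(y\in V).
\]
Then \eqref{eq:joach} reads $\ell_x(y)=\ell_y(x)$. Under the curvature assumption $V$ contains an affine basis $y_1,\dots,y_{d+2}$ of $A$. If $b_j$ are its barycentric coordinates, then
\[
\ell_x(z)=\sum_j\ell_{y_j}(x)\,b_j(z)=:\beta(x,z),\qquad x\in U,
\]
where $\beta$ is affine in each variable on $A\times A$. The polynomial $\beta(z,z)$ has degree at most two and vanishes on $U$. If it vanished identically, $\beta$ would be antisymmetric. But for distinct $x,x'$ near $x_0$, strict convexity shows that $\ell_x(x')$ and $\ell_{x'}(x)$ are nonzero and have the same sign. So the polynomial is nonzero, and the lemma follows.
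\end{proof}

\subsection{Sweeping the manifold by a hyperplane}\label{sec:sweep}
Suppose that $\Gamma$ coincides with one convex quadric $Q$ near two distinct points $x,y$. Write $x\sim y$ if $\Lambda(f\circ R_{xy})=-\Lambda(f)$ for test families supported near $y$. Every crossing $(P,x,y)$ has $\tau=R_{xy}$, so it is balanced exactly when $x\sim y$. For four points as in Lemma \ref{lem:three},
\begin{equation}\label{eq:chain}
x\sim y\sim z\sim w\quad\Longrightarrow\quad x\sim w.
\end{equation}

Call a point \emph{round} if it has a neighborhood in $\Gamma$ that is contained in $Z$, lies in a convex quadric, and has $x\sim y$ for all its distinct points. Let $\Omega$ be the set of round points. It is open in $\Gamma$, and $B=Z\setminus\Omega$ is compact. We use three observations.
\begin{itemize}
\item A connected subset of $\Gamma\setminus B$ is either disjoint from $Z$ or contained in $\Omega$.
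\item Near a connected subset of $\Omega$, the manifold coincides with a single convex quadric.
\item The two ends of a planar arc in $\Omega$ are related by $\sim$. To see this, divide the arc into an odd number of short steps and apply \eqref{eq:chain} repeatedly.
\end{itemize}
Our goal is to show that $B$ is empty. Suppose it is not.

\begin{lemma}\label{lem:height}
There is a linear function $h$ with a unique maximum point $a$ on $B$, such that $a$ is either a regular point or a nondegenerate local maximum of $h|_\Gamma$.
\end{lemma}
\begin{proof}
Almost every $h$ is a Morse function on $\Gamma$ and has a unique maximum point on $B$, the latter because the support function of $B$ is differentiable almost everywhere. Call such $h$ generic. Take a generic $h_0$, with maximum point $a_0$. We are done unless $a_0$ is a critical point whose Hessian $H$ has a positive eigenvalue.

In that case choose a linear $\ell$ with $H^{-1}(\ell,\ell)>0$ on $T_{a_0}$. Each $h$ near $h_0$ has exactly one critical point $c(h)$ in a fixed neighborhood of $a_0$, and $c(h_0+t\ell)=a_0-tH^{-1}\ell+O(t^2)$. So the open condition $(h-h_0)(c(h)-a_0)<0$ holds for some generic $h$ arbitrarily close to $h_0$. The maximum point $a$ of such an $h$ on $B$ is close to $a_0$, and satisfies $(h-h_0)(a-a_0)\ge0$. Hence $a\ne c(h)$, and $a$ is regular.
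\end{proof}

Translate so that $a=0$, and hence $h(a)=0$. For $\varepsilon\ge0$ let $\Gamma_\varepsilon$ be the component of $\Gamma\cap\{h\ge-\varepsilon\}$ containing $a$. These compact connected sets decrease to $\Gamma_0$ as $\varepsilon\downarrow0$. The sets $B\cap\{h\ge-\varepsilon\}$ shrink to $a$, and $a$ has a neighborhood that meets each $\{h\ge-\varepsilon\}$ in a connected set. So
\[
B\cap\{h\ge-\varepsilon\}\subset\Gamma_\varepsilon
\]
for small $\varepsilon>0$; only such $\varepsilon$ are used below. Call a fiber $L=P^{-1}(z)$ \emph{$\varepsilon$-flat} if $|h|<\varepsilon$ on $L\cap\conv\Gamma$. This is an open condition on $(P,z)$.

\begin{lemma}\label{lem:peel}
\begin{enumerate}
\item[(i)] A crossing $(P,x,y)$ whose fiber is $\varepsilon$-flat and meets $\Gamma_\varepsilon$ exactly in $\{x,y\}$ is stable.
\item[(ii)] No $\varepsilon$-flat fiber that is transversal to $\Gamma$ at $a$ meets $\Gamma_\varepsilon\cap Z$ exactly in $\{a\}$.
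\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for an $\varepsilon$-flat fiber $L$ over a regular value, the terms of \eqref{eq:fiber} with $x_j\notin\Gamma_\varepsilon$ add up to zero.

Let $x_j\in Z\setminus\Gamma_\varepsilon$. Its component $\Gamma'$ in $\Gamma\cap\{h\ge-\varepsilon\}$ misses $B$. So $\Gamma'\subset\Omega$, and $\Gamma$ coincides near $\Gamma'$ with a convex quadric $Q\subset A$. The set $L\cap A$ is a line transversal to $Q$ at $x_j$. A $2$-plane of $A$ containing this line cuts $Q$ in a strictly convex curve $\gamma$. Let $\gamma'$ be the component of $\gamma\cap\{h\ge-\varepsilon\}$ containing $x_j$. Since $\gamma'\cap\Gamma'$ is open and closed in $\gamma'$, we have $\gamma'\subset\Gamma'$. Thus $\gamma'$ is compact: it is a closed curve, or an arc with both ends in $\{h=-\varepsilon\}$.

The line enters $\conv\gamma'\subset\conv\Gamma$ at $x_j$. By flatness it cannot leave through $\{h=-\varepsilon\}$, so it leaves at a second point $x_i\in\gamma'$. This point belongs to the fiber, and $x_i\sim x_j$ by the third observation above. So the terms $i$ and $j$ cancel. A line meets $Q$ at most twice, so this pairs off all the terms in question.

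(i) The hypothesis persists for nearby crossings, by transversality and compactness. For the regular ones, \eqref{eq:fiber} reduces to two terms, and says that the crossing is balanced.

(ii) Given such a fiber, use Lemma \ref{lem:generic} to perturb $P$ so that $Pa\in\Reg P$. The hypotheses persist, and \eqref{eq:fiber} reduces to the single term at $a$. Then $\Lambda$ vanishes near $a$, although $a\in Z$.
\end{proof}

\begin{proposition}\label{prop:ellipsoid}
If $s\ne d$ and the superposition property fails in $X$, then $\Gamma$ is an ellipsoid.
\end{proposition}
\begin{proof}
If $B$ is empty, then $Z=\Omega$ is nonempty, open and closed, so $\Omega=\Gamma$. Then $\Gamma$ is a compact open subset of a convex quadric, hence an ellipsoid. It remains to derive a contradiction from the existence of the point $a\in B$.

\emph{Case 1: $a$ is a nondegenerate local maximum.} Let $\pi=(u,h)$, where $u$ is the orthogonal projection onto $T_a$. It maps a neighborhood $W$ of $a$ onto the graph, over a ball, of a function with negative definite Hessian. Since $\Gamma_0=\{a\}$, we can fix $\varepsilon$ with $\Gamma_\varepsilon\subset W$. For distinct $x,y$ near $a$, the line through $\pi x$ and $\pi y$ is almost horizontal and passes near $0$. Its preimage is therefore $\varepsilon$-flat, and it meets $\Gamma_\varepsilon$ exactly in $\{x,y\}$. By Lemma \ref{lem:peel}(i), all $\pi$-crossings near $a$ are stable.

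Take one that starts at $a$, and perturb its projection to make it regular (Lemma \ref{lem:generic}). Lemma \ref{lem:full}(i) shows that $a$ is full. By Lemma \ref{lem:full}(ii), all $\pi$-crossings near $a$ are balanced, and by Lemma \ref{lem:short}, $T_a$ has a normal inner product.

Now apply Lemma \ref{lem:quadric} to a $\pi$-crossing starting at $a$. The image $\pi(A)$ contains a strictly convex hypersurface, so $\pi|_A$ is an affine isomorphism and the curvature assumption holds. A neighborhood of $a$ thus lies in a convex quadric. It consists of full points, and any two of them are related by $\sim$. So $a$ is round, a contradiction.

\emph{Case 2: $a$ is regular.} Near $a$, the set $\Gamma_0$ is a half-ball with $a$ on its boundary. Hence $\Gamma_0\setminus\{a\}$ is connected. It misses $B$, so it is disjoint from $Z$ or contained in $\Omega$.

Suppose it is disjoint from $Z$. Choose $P$ invertible on $T_a$, with $h$ as one of its coordinates. The fiber $L$ through $a$ lies in $\{h=0\}$ and meets $\Gamma_0\cap Z$ only at $a$. Since $a$ is isolated in $L\cap\Gamma$, compactness gives $L\cap\Gamma_\varepsilon\cap Z=\{a\}$ for small $\varepsilon$. This contradicts Lemma \ref{lem:peel}(ii).

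So $\Gamma_0\setminus\{a\}\subset\Omega$, and $\Gamma$ coincides near this set with a convex quadric $Q\subset A$. By continuity $a\in Q$, and $\Gamma$ and $Q$ have the same tangent plane and second fundamental form at $a$. The set $\Gamma_0\cap\{h>0\}$ is open and closed in $Q\cap\{h>0\}$. It therefore contains the part of $Q\cap\{h>0\}$ near $a$, which is a half-ball.

Cut $Q$ transversally at $a$ by a $2$-plane of $A$ containing a tangent direction in which $h$ increases. The arc of this section that leaves $a$ into $\{h>0\}$ stays in $\Gamma_0$ while $h>0$. So it is bounded, and ends at a point $b\in\Gamma_0$ with $h(b)=0$. We have $b\ne a$, because $h$ changes sign at $a$ along the section.

Choose $P_0$ with $h$ as one of its coordinates, so that its fiber through $a$ meets $A$ in the line $ab$. Then $(P_0,a,b)$ is a crossing. Its fiber lies in $\{h=0\}$ and meets $\Gamma_0$ exactly in $\{a,b\}$. As above, the same is true of $\Gamma_\varepsilon$ for small $\varepsilon$, so the crossing is stable. Perturb it to a regular stable crossing $(P_1,a,y_1)$, with $y_1\in\Omega\cap Q$ near $b$.

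By Lemma \ref{lem:full}(i), $a$ and $y_1$ are full. Since $y_1$ is round, Lemma \ref{lem:short}, with $\pi$ injective on $A$, gives a normal inner product at $y_1$. The plane provided by Lemma \ref{lem:quadric} contains an open piece of $Q$, so it is $A$, and the curvature assumption holds. Thus a neighborhood of $a$ lies in a convex quadric. This quadric shares an open piece with $Q$, so it is $Q$.

All crossings near $(P_1,a,y_1)$ are balanced, so $x\sim y$ for $x$ near $a$ and $y$ near $y_1$. Given distinct $x,x'$ near $a$, choose $y'\in Q$ near $y_1$, different from it, in the $2$-plane through $x,x',y_1$. Then $x\sim y_1\sim y'\sim x'$, and $x\sim x'$ by \eqref{eq:chain}. So $a$ is round, a contradiction.
\end{proof}

\section{Specifying the manifolds that need no gates}\label{sec:theorem}
We can now state and prove the formal result.

\begin{theorem}\label{thm:main}
Let $\Gamma\subset\R^m$ be a closed connected smooth $d$-dimensional manifold. Let $s\ge0$, and let $X=C^s$ or $X=W^{s,p}$ with $1<p<\infty$.
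\begin{enumerate}
\item[(a)] If $\Gamma$ is not an ellipsoid and $s\ne d$, then $\Gamma$ has the superposition property in $X$.
\item[(b)] If $\Gamma$ is an ellipsoid, $d\ge2$, and $X$ is not one of $C^1,C^2,\dots$, then $\Gamma$ has the superposition property in $X$.
\item[(c)] If $\Gamma$ is an ellipse, then for any finite set of projections some $f\in X(\Gamma)$ has no representation \eqref{eq:rep} with all terms $g_i\circ P_i$ in $X(\Gamma)$.
\end{enumerate}
\end{theorem}

For part (b) we use a consequence of Theorem \ref{thm:gap}, proved in Appendix \ref{app:sphere}.

\begin{lemma}\label{lem:sphere}
For $d$ and $X$ as in (b), every test family of mean zero on $S^d$ is a finite sum of families $u\circ\gamma-u$, with $u\in\T(S^d)$ and $\gamma\in SO(d+1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Proposition \ref{prop:ellipsoid}.

(b) By an affine change of variables take $\Gamma=S^d\subset\R^{d+1}\subset\R^m$. Suppose the property fails, and let $\Lambda\ne0$ be as in Section \ref{sec:functional}. Any two distinct points $x,y$ are the only points of $\Gamma$ on a fiber over a regular value. So $x\sim y$ by \eqref{eq:fiber}.

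Let $R$ be the orthogonal reflection with unit normal $v$. If $Rx\ne x$, we have just seen that $\Lambda(f\circ R)=-\Lambda(f)$ for $f$ supported near $x$. If $Rx=x$, choose two further points $y,z$ on the great circle through $x$ and $v$. Then $R=R_{zx}R_{yz}R_{xy}$, which gives the same conclusion. By a partition of unity, $\Lambda(f\circ R)=-\Lambda(f)$ for all $f\in\T(S^d)$. Hence $\Lambda$ vanishes on test families of constant functions and is invariant under rotations. Lemma \ref{lem:sphere} gives $\Lambda=0$, a contradiction.

(c) Take $\Gamma$ to be the unit circle, with angle $\theta$. For each $P_i$ there is an angle $\theta_i$ about which all functions $g\circ P_i$ are even. Let $X_i\subset X(\Gamma)$ be the closed subspace of functions even about $\theta_i$, and suppose $X(\Gamma)=\sum_iX_i$. The functions $n^{-s}\sin n\theta$ are bounded in $X$. By the open mapping theorem they can be written as $\sum_if_{n,i}$, with $f_{n,i}$ bounded in $X_i$. The $n$-th Fourier coefficients of functions bounded in $X$ are $O(n^{-s})$. Integrating against $\sin n\theta$ therefore gives
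\[
\pi n^{-s}=\sum_i\sin(n\theta_i)\int f_{n,i}(\theta)\cos n(\theta-\theta_i)\,d\theta\le Cn^{-s}\max_i|\sin n\theta_i|.
\]
By Dirichlet's theorem the maximum is arbitrarily small for suitable $n\ge1$, a contradiction.
\end{proof}

\begin{remark}
Only the kernels of the $P_i$ matter, so they can be taken to be orthogonal projections onto $d$-planes. When $m=d+1$, every direction is normal to $\Gamma$ somewhere. The $P_i$ are then projections onto tangent planes, exactly as in \eqref{eq:gated}.
\end{remark}

\begin{corollary}\label{cor:nets}
Let $\Gamma$ and $X\subset C^0$ be as in (a) or (b). Fix any activation function and any depth. Suppose that networks of width $N$ approximate each $g\in X(\R^d)$ uniformly on the unit ball with error at most $e_N\|g\|_X$. Then networks of the same depth and activation, and of width $MN$, approximate each $f\in X(\Gamma)$ uniformly with error at most $Ce_N\|f\|_X$. The constants $M$ and $C$ depend only on $\Gamma$ and $X$.
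\end{corollary}
\begin{proof}
Rescale the $P_i$ so that they map $\Gamma$ into the unit ball. Place networks for $g_1,\dots,g_M$ side by side, absorb $P_i$ into the first weight matrix of the $i$-th network, and add the outputs.
\end{proof}

\begin{remark}
For example, on the ball one hidden layer of ReLU$^k$ units attains the uniform rate $N^{-\sigma/d}$ on $W^{\sigma,2}$, where $\sigma=(d+2k+1)/2$ \cite[Corollary 1]{MSX}. If $\sigma\ne d$, the same is therefore true on every $\Gamma$ other than an ellipse.
\end{remark}

Testing a measure against \eqref{eq:rep} with $X=C^0$ gives a Lipschitz stability estimate, to be compared with the uniqueness theorems of \cite{JK,GJ}.

\begin{corollary}
If $\Gamma$ is not an ellipse, there are projections $P_1,\dots,P_M$ and a constant $C$ such that every finite signed measure $\mu$ on $\Gamma$ satisfies $\|\mu\|_{TV}\le C\sum_i\|(P_i)_*\mu\|_{TV}$.
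\end{corollary}

\section{Conclusions}\label{sec:concl}
The gates in \eqref{eq:gated} can be traded for finitely many further projections, with no loss of smoothness and no error. In $C^0$, in $L^p$ for $1<p<\infty$, and in the H\"older spaces of non-integer order, the ellipse is the only closed connected manifold on which this is impossible.

Two borderline cases are not settled here. One is $s=d$ on manifolds other than ellipsoids, where the density in \eqref{eq:homog} is scale invariant and no longer singles out a volume element. The other is $C^k$, for integers $k\ge1$, on ellipsoids of dimension at least two. Also, the atlas in \cite{SCC} has an explicit size, whereas our $M$ and $C$ are not effective. It would be interesting to know whether $M$ can be bounded in terms of $d$ and $X$ alone.

\appendix
\section{Proof of Lemma \ref{lem:nonzero}}\label{app:nonzero}
Choose $f_\iota$ of norm one with $\mu_\iota(f_\iota)\ge1/2$. If $s=0$, this is a test family and we are done. So let $s>0$.

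We first show that the distribution $\mu(\varphi)=\lim\mu_\iota(\varphi)$, $\varphi\in C^\infty(\Gamma)$, is zero. By \eqref{eq:small}, $\mu(g\circ P)=0$ for all $P$ and all $g\in C_c^\infty(\Reg P)$. Fix $x\in\Gamma$ and $P$ with $Px\in\Reg P$. Let $\sigma_1,\dots,\sigma_k$ be the inverse branches of $P|_\Gamma$ over a small ball $V\ni Px$, and let $\mu_j$ be the push-forward to $V$ of $\mu$ on the $j$-th sheet. After shrinking $V$, some linear function $\ell$ has pairwise distinct values $\ell\circ\sigma_j$ at each point of $V$.

For $g\in C_c^\infty(V)$, $e\in\R^d$ and small $t\in\R$, we have $\mu(g\circ(P+te\ell))=0$. Differentiating $r$ times at $t=0$ gives
\[
\partial_e^r\sum_j(\ell\circ\sigma_j)^r\mu_j=0\quad\text{on }V.
\]
Since $e$ is arbitrary, each sum is a polynomial. Inverting the Vandermonde matrix for $r=0,\dots,k-1$ shows that the $\mu_j$ are smooth. So $\mu$ is a smooth density on $\Gamma$.

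By Lemma \ref{lem:generic} and Fubini's theorem, for almost every $P$ the measure $P_*\mu$ is concentrated on $\Reg P$, where it vanishes. So the Fourier transform of $\mu$ vanishes on the range of $P^T$ for almost every $P$. Hence $\mu=0$.

Now take mollifiers $J_k$, $k\ge1$. These have smooth kernels, are uniformly bounded on $X$, and satisfy $\|f-J_kf\|_{L^p}\le\varepsilon_k\|f\|_X$ with $\varepsilon_k\to0$. Put $J_0=0$. For fixed $k$ the family $J_kf_\iota$ is relatively compact in $C^\infty$, so it has a limit there, and $\lim\mu_\iota(J_kf_\iota)=0$.

For $\iota=(F,n)$ let $k(\iota)$ be the largest $k\le n$ with $|\mu_\iota(J_kf_\iota)|\le1/4$. Then $\lim k(\iota)=\infty$. So $f_\iota-J_{k(\iota)}f_\iota$ is a test family, and $\Lambda$ is at least $1/4$ on it. \qed

\section{Proof of Lemma \ref{lem:measure}}\label{app:measure}
Write $s=k+\alpha$ with $k$ an integer and $0\le\alpha<1$. Work in coordinates, extending functions by zero, and let $|\cdot|_{G_x}$ denote the norm induced by $G_x$ on tensors. If $\alpha=0$, put $E_Gf(x)=|\nabla^kf(x)|_{G_x}$. If $\alpha>0$, put
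\[
E_Gf(x)=\left\|\frac{|\nabla^kf(x+v)-\nabla^kf(x)|_{G_x}}{|v|_{G_x}^\alpha}\right\|_{L^p\left(\R^d,\ |v|_{G_x}^{-d}\vol_{G_x}(dv)\right)}.
\]
For a test family define $[f]_G=\lim\|E_Gf_\iota\|_{L^p(O,\vol_G)}$, where $O$ is a relatively compact neighborhood of its common support.

\emph{The seminorm.} By interpolation, a test family tends to zero in every norm of integer order less than $s$, with the same $p$. So the following terms have no effect on the limit:
\begin{itemize}
\item the terms with fewer than $k$ derivatives of $f_\iota$ in the product and chain rules;
\item when $\alpha>0$, the range $|v|\ge\delta$ for any fixed $\delta>0$;
\item when $\alpha>0$, the error from evaluating a smooth coefficient at $x$ rather than at $x+v$.
\end{itemize}
The last two are $O(\|\nabla^kf_\iota\|_{L^p})$. It follows that $[f]_G$ does not depend on $O$, and that for smooth $\varphi$
\begin{equation}\label{eq:mult}
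[\varphi f]_G=\lim\|\varphi\,E_Gf_\iota\|_{L^p(O,\vol_G)}.
\end{equation}
It also follows that $|\Lambda(f)|\le\lim\|f_\iota\|_X\le C[f]_G$ for $f$ supported in a fixed compact set.

For a diffeomorphism $\tau$, the leading term of $\nabla^k(f\circ\tau)$ is the tensor pull-back of $\nabla^kf$. When $\alpha>0$, the substitution $w=\tau(x+v)-\tau(x)$ in the range $|v|<\delta$ identifies the weights for $\tau^*G$ and $G$ up to a factor $1+O(\delta)$. Letting $\delta\to0$ after the limit in $\iota$ gives $[f\circ\tau]_{\tau^*G}=[f]_G$. Together with \eqref{eq:mult} this proves (i), and shows that the choice of coordinates is immaterial. The definition gives $[f]_{\lambda^2G}=\lambda^{d/p-s}[f]_G$, which proves (iii).

\emph{The measure.} The De Giorgi--Letta theorem \cite[Theorem 1.53]{AFP} concerns increasing functions on the open sets of a metric space that vanish on $\emptyset$. Such a function extends to a Borel measure if it is subadditive, superadditive on disjoint sets, and inner regular. Inner regularity of $\nu_G$ holds because test families have compact support.

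For subadditivity, let $f\in\T(U_1\cup U_2)$. Write $f=\varphi_1f+\varphi_2f$, with $\varphi_i\in C_c^\infty(U_i)$ nonnegative and $\varphi_1+\varphi_2\le1$. By \eqref{eq:mult}, the $\ell^p$ norm of the pair $([\varphi_1f]_G,[\varphi_2f]_G)$ is at most $[f]_G$. H\"older's inequality then gives $\nu_G(U_1\cup U_2)\le\nu_G(U_1)+\nu_G(U_2)$.

If $U_1,U_2$ are disjoint and $f_i\in\T(U_i)$, then \eqref{eq:mult} shows that $[f_1+f_2]_G$ equals the $\ell^p$ norm of $([f_1]_G,[f_2]_G)$. Optimizing over multiples of the $f_i$ gives the reverse inequality.

The bound $|\Lambda(f)|\le C[f]_G$ shows that $\nu_G$ is locally finite, and that $\nu_G(U)=0$ exactly when $\Lambda$ vanishes on $\T(U)$. This proves (ii).

\emph{The density.} If $K^{-1}G\le G'\le KG$ on an open set, the definition of the seminorm gives
\[
K^{-c}\nu_G\le\nu_{G'}\le K^c\nu_G
\]
there, with $c=c(s,p,d)$. For constant metrics $G$ with rational entries, put $\Phi(x,G)=d\nu_G/d\nu_0$. Outside one $\nu_0$-null set, on which we set $\Phi=1$, these countably many densities obey the same inequalities. So they extend continuously to all inner products, with bounds uniform in $x$. For any $K>1$, a smooth metric is locally within a factor $K$ of a constant rational one. Letting $K\to1$ gives (iv). \qed

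\section{Proof of Lemma \ref{lem:sphere}}\label{app:sphere}
Let $\gamma_i$ be as in Theorem \ref{thm:gap}, normalize the volume of $S^d$ to one, and let $\mathcal Ef$ be the mean of $f$.

\emph{The case $p<\infty$.} Put
\[
\mathcal Af=\frac12f+\frac1{4r}\sum_i\big(f\circ\gamma_i+f\circ\gamma_i^{-1}\big).
\]
By Theorem \ref{thm:gap}, the norm of $\mathcal A^n-\mathcal E$ on $L^2$ decays exponentially. On $L^1$ and $L^\infty$ it is at most $2$. By interpolation, $\mathcal S=\sum_{n\ge0}(\mathcal A^n-\mathcal E)$ is bounded on $L^p$. It commutes with the Laplacian, so it is bounded on each $W^{k,p}$, and by real interpolation on $W^{s,p}$. Thus $u=\mathcal Sf$ is a test family whenever $f$ is. If $f$ has mean zero, then $f=u-\mathcal Au$, which has the required form.

\emph{The case $X=C^0$.} Applying Theorem \ref{thm:gap} to $\mathbf 1_E-|E|$ gives
\[
|E|(1-|E|)\le C\sum_i|\gamma_iE\,\triangle\,E|.
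\]
Integrating over the level sets of $u\in L^1$ gives
\[
\|u-\mathcal Eu\|_1\le\iint|u(x)-u(y)|\,dx\,dy\le C\sum_i\|u\circ\gamma_i-u\|_1.
\]
Let $\mu$ be a signed measure of total mass zero. Apply this inequality to its image under the heat semigroup, which commutes with rotations and does not increase total variation. Letting time tend to zero gives $\|\mu\|_{TV}\le C\sum_i\|(\gamma_i)_*\mu-\mu\|_{TV}$. By duality, every continuous $f$ of mean zero can be written as
\begin{equation}\label{eq:cob}
f=\sum_i(u_i\circ\gamma_i-u_i),\qquad u_i\in C^0,\quad\|u_i\|_\infty\le C\|f\|_\infty.
\end{equation}

\emph{The case $X=C^s$, $s$ not an integer.} Let $\Delta_j$, $j\ge0$, be the Littlewood--Paley operators of the Laplacian, and let $\widetilde\Delta_j$ be slightly wider ones with $\widetilde\Delta_j\Delta_j=\Delta_j$. They commute with rotations and are uniformly bounded on $C^0$, and $\|f\|_{C^s}\asymp\sup_j2^{js}\|\Delta_jf\|_\infty$.

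Apply \eqref{eq:cob} to each $\Delta_jf$, obtaining functions $u_{ij}$, and set $u_i=\sum_j\widetilde\Delta_ju_{ij}$. Then $f=\sum_i(u_i\circ\gamma_i-u_i)$, and
\[
\|u_i\|_{C^s}\le C\|f\|_{C^s},\qquad \|u_i\|_\infty\le C\sum_j\min\{\|f\|_\infty,\ 2^{-js}\|f\|_{C^s}\}.
\]
So the $u_i$ form test families when $f$ does. \qed

\end{document}
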